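# On the Limits of Approximate Fisher Scoring for Mixtures of Many Multinomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information matrix of a finite mixture of multinomials approaches the complete data information matrix as the number of trials $m$ grows. This fact motivates the approximate Fisher scoring algorithm (AFSA). We determine how many trials the approximation needs when the number of components $s$ is large and the number of categories $k$ is fixed. At *every* parameter value there is a direction in which the exact information is at most $C\exp(-c\,s^{2/(k-1)}/m)$ times the approximation. An explicit mixture attains this bound, up to the constants, when $s$ is at most a small multiple of $m^{k-1}$. For binomials we find the exact constant: when $\sqrt m\ll s\ll m$, the best possible ratio is $\exp\{-(4+o(1))s^2/m\}$, attained by equal weights at the Chebyshev nodes. The same ratio governs the large sample local convergence of AFSA and of Expectation-Maximization (EM). Given lower bounds on the mixing proportions and count variances, no block-diagonal correction removes the exponential loss.

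**Keywords:** Multinomial; Finite mixture; Fisher information matrix; Fisher scoring; Total positivity.

## 1 Introduction

This paper examines the limits of an approximation studied by Raim, Liu, Neerchal and Morel (2014), following Blischke (1964) and Morel and Nagaraj (1993). The Fisher information matrix (FIM) of a multinomial mixture is replaced by a block-diagonal matrix, which is the information one would have if the component labels were observed. Raim et al. (2014) prove that the error vanishes as the cluster size $m$ grows, for a fixed mixture with distinct components. They use the approximation in a scoring algorithm, relate that algorithm to EM (Dempster et al., 1977), and ask whether a correction could make the approximation reliable for small clusters.

The approximation is poor when two components nearly coincide. We ask how good it can be when the components and their proportions are chosen as favorably as possible. With $s$ components and $k$ categories, the cluster size must be at least of order $s^{2/(k-1)}$ for the approximation to be correct within a constant factor, and this order suffices. Below this threshold the error is exponentially large at every parameter value. For example, $2s-1$ trials identify a mixture of $s$ binomials, but the approximation needs order $s^2$ trials. In the binomial case we also determine the constant in the exponent, for $\sqrt m\ll s\ll m$.

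Earlier positive results keep the number of components fixed. Raim, Neerchal and Morel (2017) extend the large cluster limit to exponential families, and Ma and Xu (2005) show that EM becomes fast as the overlap of the components vanishes. Nguyen et al. (2026) give separation-dependent estimation rates for Gaussian mixtures, with constants that depend on the number of components. The closest negative results are worst-case bounds. Rabani, Schulman and Swamy (2014) construct binomial mixtures that need exponentially many samples when $m=O(s)$. Vinayak et al. (2019) obtain minimax rates for a general mixing distribution. A factor $e^{j^2/m}$ already appears in their bound on the Bernstein coefficients of the $j$th Chebyshev polynomial. These lower bounds exhibit hard mixtures, and leave open whether other mixtures of the same size are easy. For beta mixing distributions, Diaconis, Khare and Saloff-Coste (2008) give the exact spectrum of the associated Gibbs sampler, and we use one case of it.

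Our bounds hold at all locations and all proportions, however unequal. In this respect they resemble the theorem of Beckermann (2000) that every real Vandermonde matrix is exponentially ill-conditioned. We know of no earlier bound of this kind for the information in a mixture.

Section 2 states the bounds and the constructions that match them. Section 3 applies them to AFSA, to standard errors, and to the question of a correction. Section 4 concludes. Appendix A collects preliminaries, and Appendix B contains the main proofs.

## 2 Limits of the Approximation to the Fisher Information Matrix

Let $\mathrm P_{\boldsymbol p,m}$ be the multinomial density with $m$ trials and $k\ge2$ categories, and put $d=k-1$. The mixture density is
$$f_m=\sum_{\ell=1}^s\pi_\ell \mathrm P_{\boldsymbol p_\ell,m},\qquad \boldsymbol\theta=(\boldsymbol p_1,\dots,\boldsymbol p_s,\boldsymbol\pi).$$
All proportions $\pi_\ell$ and probabilities $p_{\ell i}$ are positive, and $\boldsymbol\theta$ has dimension $q=sk-1$. The symbol $\pi$ without a subscript is the usual constant. Write $\mathcal I_m$ for the FIM of one observation. Its approximation is
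$$\widetilde{\mathcal I}_m=\operatorname{Blockdiag}(\pi_1\boldsymbol F_1,\dots,\pi_s\boldsymbol F_s,\boldsymbol F_\pi),$$
where $\boldsymbol F_\ell$ is the FIM of $\mathrm{Mult}_k(\boldsymbol p_\ell,m)$ and $\boldsymbol F_\pi$ is that of $\mathrm{Mult}_s(\boldsymbol\pi,1)$. Since $\widetilde{\mathcal I}_m$ is the complete data FIM (Raim et al., 2014, Proposition 2.2), the eigenvalues of $\widetilde{\mathcal I}_m^{-1}\mathcal I_m$ satisfy
$$1\ge\lambda_1\ge\dots\ge\lambda_q\ge0 .$$
They do not depend on the parameterization. The smallest, $\lambda_q$, is the largest number $\lambda$ for which $\lambda\widetilde{\mathcal I}_m\preceq\mathcal I_m$. The best accuracy available to any mixture of a given size is therefore
$$\Lambda_k(s,m)=\sup_{\boldsymbol\theta}\lambda_q .$$

**Theorem 2.1.** *Let $k\ge 2$ and $d=k-1$.*

*(a) For all $s$, $m$, $\boldsymbol\theta$ and $1\le j\le q$,*
$$\lambda_j\le 2e^{d}\exp\Big(-\frac{d\,j^{2/d}}{c_0\,m}\Big),\qquad c_0=35000 .$$

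*(b) There are $c,C,\varepsilon>0$, depending only on $k$, such that*
$$\Lambda_k(s,m)\ge c\exp(-Cs^{2/d}/m)\qquad\text{whenever } s\le\varepsilon m^d .$$

The range in (b) is optimal up to the value of $\varepsilon$, because $\mathcal I_m$ is singular once $sk$ exceeds the number $\binom{m+d}{d}$ of possible outcomes. Since $q\ge s$, the two parts give a threshold.

**Corollary 2.2.** *Fix $k$ and let $m\to\infty$ with $s=s(m)$. Then $\Lambda_k(s,m)\to0$ if and only if $s^{2/(k-1)}/m\to\infty$.*

For binomials, the exponent can be found exactly. Define
$$\rho_j=\binom{2m}{m+j}\Big/\binom{2m}{m}.$$

**Theorem 2.3.** *Let $k=2$, so that $q=2s-1$.*

*(a) For all $s$, $m$, $\boldsymbol\theta$ and $\sqrt m\le j\le q$,*
$$\lambda_j\le e^3\Big(\frac{j^2}{m}\Big)^2\exp\Big\{-\frac{j^2}{m}\Big(1-10\sqrt{j/m}\Big)\Big\}.$$

*(b) Let $m\ge 2s-1$. Take $\pi_\ell=1/s$ and success probabilities $p_\ell=\sin^2\{(2\ell-1)\pi/(4s)\}$. Then for $1\le j\le q$,*
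$$\lambda_j\ge\frac{\rho_j}{(1+2\sqrt m/s)\,(1+m/(2s^2))}.$$

**Corollary 2.4.** *There is an absolute constant $C$ such that, for $2s-1\le m\le s^2$,*
$$\Big|\log\Lambda_2(s,m)+\frac{4s^2}{m}\Big|\le C\Big\{\log\frac{2s^2}{m}+\frac{s^{5/2}}{m^{3/2}}\Big\}.$$
*In particular, $\Lambda_2(s,m)=\exp\{-(4+o(1))s^2/m\}$ if $s^2/m\to\infty$ and $s/m\to0$.*

*Proof of Corollary 2.4.* We have
$$-\log\rho_j=\sum_{i=1}^j\log\frac{1+u_i}{1-u_i},\qquad u_i=\frac{2i-1}{2m+1}.$$
For $j\le m/2$ each term is at most $2u_i+u_i^3$. For $m/2<j\le m$ we have $\rho_j\ge4^{-m}$. In both cases,
$$-\log\rho_j\le j^2/m+23j^4/m^3. \tag{2.1}$$
The denominator in Theorem 2.3(b) is at most $9/2$ when $m\le s^2$. Apply both parts of the theorem with $j=q$, noting that $\sqrt m\le q\le m$ and $|q^2-4s^2|\le3m$. □

By (2.1), in the range $2s-1\le m\le s^2$ the Chebyshev mixture has the optimal exponent simultaneously for all $\lambda_j$ with $\sqrt m\ll j\ll m$.

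Both upper bounds are proved by starting from a larger cluster and discarding trials at random. For Theorem 2.1 we split this operation into stages and bound a trace at each stage. That argument loses a constant factor in the exponent. For Theorem 2.3 we discard one trial at a time and follow the intervals on which an eigenvector keeps its sign. Total positivity keeps the number of these intervals fixed, and each interval loses a definite amount of information at each step.

## 3 Consequences for Approximate Fisher Scoring

Consider $N$ independent observations from $f_m$, with score vector $S$. An AFSA iteration is the map
$$\boldsymbol\theta\mapsto\boldsymbol\theta+\{N\widetilde{\mathcal I}_m(\boldsymbol\theta)\}^{-1}S(\boldsymbol\theta).$$
The next proposition records the standard roles of the $\lambda_j$ in this setting. Part (a) is the missing information principle of Dempster et al. (1977).

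**Proposition 3.1.** *Suppose $\mathcal I_m$ is nonsingular at the true parameter, and let $\hat{\boldsymbol\theta}$ be a consistent root of the score equation as $N\to\infty$.*

*(a) The AFSA and EM maps have the same Jacobian at $\hat{\boldsymbol\theta}$, and its spectral radius tends in probability to $1-\lambda_q$.*

*(b) For some linear function of $\hat{\boldsymbol\theta}$, the asymptotic variance is $1/\lambda_q$ times the value given by $\widetilde{\mathcal I}_m^{-1}$.*

*(c) The nominal level $1-\alpha$ Wald region based on $\widetilde{\mathcal I}_m$ has limiting coverage at most $(2e\lambda_s/\alpha)^{sd/2}$.*

*Proof.* At a root, the AFSA Jacobian is the identity plus $(N\widetilde{\mathcal I}_m)^{-1}\nabla S$, and $N^{-1}\nabla S\to-\mathcal I_m$. By Theorem 3.5 of Raim et al. (2014), the two maps update $\boldsymbol\pi$ identically. Their updates of $p_{\ell i}$ differ by the product of the relative EM increment in $\pi_\ell$ and the EM increment in $p_{\ell i}$. Both factors vanish at a root, which proves (a).

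Part (b) holds because $1/\lambda_q$ is the largest eigenvalue of $\widetilde{\mathcal I}_m\mathcal I_m^{-1}$.

For (c), the Wald statistic converges in law to $\sum_jZ_j^2/\lambda_j$, with independent standard normal $Z_j$. Keep the $r=sd\ge q/2$ terms with $j\ge s$. The critical value is at most $q/\alpha\le 2r/\alpha$ by Markov's inequality. The Chernoff bound $\Pr(\chi_r^2\le\delta r)\le(e\delta)^{r/2}$ completes the proof. □

**Example 3.2.** Take $s$ binomials with $m\sim s^{3/2}$ trials, far more than identifiability requires. At every regular parameter value, the limiting linearized AFSA or EM iteration needs at least $\exp\{(4-o(1))\sqrt s\}$ steps to reduce its slowest error component by a factor of $e$. Some reported standard error is too small by a factor of at least $\exp\{(2-o(1))\sqrt s\}$. The Chebyshev mixture attains both exponents.

The convenience of $\widetilde{\mathcal I}_m$ comes from its block-diagonal form. The following result limits every correction that keeps this form, including corrections that depend on $\boldsymbol\theta$ and $m$ in an arbitrary way.

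**Theorem 3.3.** *Suppose that $r$ of the components each have $\pi_\ell\ge\eta$ and a category $i$ with $mp_{\ell i}(1-p_{\ell i})\ge1$. Let $\boldsymbol B$ be any positive definite matrix with the same block-diagonal pattern as $\widetilde{\mathcal I}_m$. If $\underline c\,\boldsymbol B\preceq\mathcal I_m\preceq\overline c\,\boldsymbol B$ with $\underline c>0$, then*
$$\overline c/\underline c\ \ge\ \eta/(4\lambda_r).$$

*Proof.* For each such component, let $\boldsymbol v_\ell$ be the direction that increases $p=p_{\ell i}$ at unit speed and rescales the other categories proportionally. The component score in this direction is $T=(X_i-mp)/\{p(1-p)\}$. Under that component its kurtosis is
$$3+\frac{1-6p(1-p)}{mp(1-p)}\le4 .$$
Hölder's inequality then gives $(\mathrm E|T|)^2\ge \mathrm ET^2/4$. The derivative of $f_m$ along $\boldsymbol v_\ell$ is $\pi_\ell T\mathrm P_{\boldsymbol p_\ell,m}$, so by the Cauchy–Schwarz inequality,
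$$\overline c\,\boldsymbol v_\ell^T\boldsymbol B\boldsymbol v_\ell\ge\boldsymbol v_\ell^T\mathcal I_m\boldsymbol v_\ell\ge\pi_\ell^2(\mathrm E|T|)^2\ge\tfrac{\eta}{4}\,\boldsymbol v_\ell^T\widetilde{\mathcal I}_m\boldsymbol v_\ell .$$
The $\boldsymbol v_\ell$ lie in different blocks. Hence $\overline c\,\boldsymbol B\succeq(\eta/4)\widetilde{\mathcal I}_m$ on their $r$-dimensional span. By the Courant–Fischer theorem, that span contains $\boldsymbol v\neq\boldsymbol 0$ with
$$\underline c\,\boldsymbol v^T\boldsymbol B\boldsymbol v\le\boldsymbol v^T\mathcal I_m\boldsymbol v\le\lambda_r\,\boldsymbol v^T\widetilde{\mathcal I}_m\boldsymbol v .$$
Combining the two inequalities gives the result. □

Fix $k$, and suppose a fixed fraction of the components meet the hypothesis with $\eta$ a fixed negative power of $s$. If $m=o(s^{2/d}/\log s)$, Theorem 2.1(a) shows that every block-diagonal correction is wrong by a factor exceeding every power of $s$.

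## 4 Conclusions

The complete data approximation can be accurate within a constant factor only when the cluster size is at least of order $s^{2/(k-1)}$. With fewer trials, no arrangement of the components avoids exponentially slow local convergence of AFSA and EM in large samples. Under the conditions of Theorem 3.3, a useful correction has to couple different blocks. This supports the recommendation of Raim et al. (2014) to finish with exact scoring and to compute standard errors from the exact FIM.

The upper bounds on $\lambda_j$ extend to unequal cluster sizes. If these have maximum $m$ and mean $\bar m$, the average exact FIM is $\preceq\mathcal I_m$ and the average approximation is $\succeq(\bar m/m)\widetilde{\mathcal I}_m$. The bounds then hold with an extra factor $m/\bar m$.

Our numerical constants have not been tuned, and the upper bounds are informative only for large $s$. The results concern the unconstrained mixture, and not submodels such as the random-clumped multinomial. We have not found the exact constant in the exponent for $k\ge3$, or for binomials with $s$ proportional to $m$.

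## A Preliminaries and Notation

Let $\Omega_n$ be the sample space for $n$ trials. A direction is a vector $\boldsymbol v=(\dot{\boldsymbol p}_1,\dots,\dot{\boldsymbol p}_s,\dot{\boldsymbol\pi})$ with $\sum_\ell\dot\pi_\ell=0$ and $\sum_{i=1}^k\dot p_{\ell i}=0$. If $\dot f_n$ is the derivative of $f_n$ along $\boldsymbol v$, then
$$\boldsymbol v^T\mathcal I_n\boldsymbol v=\sum_{x\in\Omega_n}\frac{\dot f_n(x)^2}{f_n(x)},\qquad
\boldsymbol v^T\widetilde{\mathcal I}_n\boldsymbol v=\sum_\ell\frac{\dot\pi_\ell^2}{\pi_\ell}+n\sum_\ell\pi_\ell\sum_{i=1}^k\frac{\dot p_{\ell i}^2}{p_{\ell i}} . \tag{A.1}$$
In particular,
$$\mathcal I_n\preceq\widetilde{\mathcal I}_n\preceq(n/m)\widetilde{\mathcal I}_m\qquad(n\ge m). \tag{A.2}$$

For $a<b$, keeping $a$ of $b$ trials at random gives the Markov kernel
$$H(x\mid y)=\prod_{i=1}^k\binom{y_i}{x_i}\Big/\binom ba,\qquad x\in\Omega_a,\ y\in\Omega_b .$$
It sends $f_b$ to $f_a$ at every parameter value, and hence sends $\dot f_b$ to $\dot f_a$. Define the matrix
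$$W_{a,b}(x,y)=H(x\mid y)\sqrt{f_b(y)/f_a(x)} .$$
It sends $\dot f_b/\sqrt{f_b}$ to $\dot f_a/\sqrt{f_a}$, and $W_{a,b}W_{b,c}=W_{a,c}$. By the Cauchy–Schwarz inequality it is a contraction, so $\mathcal I_a\preceq\mathcal I_b$. Let $\mu_j(m,M)$ be the $j$th largest squared singular value of $W_{m,M}$, taken to be zero beyond the rank.

**Lemma A.1.** *For $M>m$, we have $\lambda_j\le(M/m)\,\mu_j(m,M)$.*

*Proof.* Give the directions the inner product $\widetilde{\mathcal I}_m$. The $\lambda_j$ are then the squared singular values of the map $\boldsymbol v\mapsto\dot f_m/\sqrt{f_m}$. This map is $W_{m,M}$ composed with $\boldsymbol v\mapsto\dot f_M/\sqrt{f_M}$, whose squared norm is at most $M/m$ by (A.2). □

**Lemma A.2.** *$\Lambda_k(s,m)$ is nonincreasing in $s$.*

*Proof.* Keep some components of a mixture $f$, of total proportion $w$, and renormalize to obtain a mixture $f'$. Extend a direction $(\dot{\boldsymbol p},\dot{\boldsymbol\pi})$ for $f'$ to the direction $(\dot{\boldsymbol p},w\dot{\boldsymbol\pi})$ for $f$, padded with zeros. Then $\dot f=w\dot f'$ and $f\ge wf'$. The first form in (A.1) is multiplied by at most $w$, and the second by exactly $w$. So the smallest eigenvalue for $f$ is at most that for $f'$. □

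We use three classical facts.

**(F1)** Write $\operatorname{bin}(x;n,p)$ for the binomial density. For $0<x<n$,
$$\sqrt{\frac{n}{8x(n-x)}}\le\operatorname{bin}(x;n,x/n)\le\sqrt{\frac n{2\pi x(n-x)}}$$
(MacWilliams and Sloane, 1977, Chapter 10).

**(F2)** The product of the $j$ largest singular values of $AB$ is at most the corresponding product for $A$ times that for $B$ (Horn and Johnson, 1991, Section 3.3).

**(F3)** Suppose a nonsingular square matrix has all minors nonnegative, and has positive entries immediately above and below the diagonal. Then its eigenvalues are positive and simple. The eigenvector for the $j$th largest eigenvalue has exactly $j-1$ sign changes, ignoring zeros (Gantmacher and Krein, 2002, Chapter II).

## B Additional Proofs

We begin with a trace bound that does not involve $\boldsymbol\theta$. The sum of maxima used in its proof is the Shtarkov (1987) sum of the hypergeometric family.

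**Lemma B.1.** *If $a<b\le2a$, the Frobenius norm satisfies $\|W_{a,b}\|_F^2\le\{576\,ab/(b-a)\}^{d/2}$.*

*Proof.* Since $\sum_yH(x\mid y)f_b(y)=f_a(x)$,
$$\|W_{a,b}\|_F^2=\sum_{x,y}\frac{H(x\mid y)^2f_b(y)}{f_a(x)}\le\sum_{x\in\Omega_a}\max_yH(x\mid y).$$
Put $\tau=a/b\ge1/2$. Then
$$H(x\mid y)=\frac{\prod_i\operatorname{bin}(x_i;y_i,\tau)}{\operatorname{bin}(a;b,\tau)},$$
and the denominator is at least $\{8a(1-\tau)\}^{-1/2}$ by (F1).

For $|t|\le\pi$ we have $|1-\tau+\tau e^{it}|^2\le\exp\{-4\tau(1-\tau)t^2/\pi^2\}$. Fourier inversion therefore gives, for integers $n\ge z\ge1$,
$$\operatorname{bin}(z;n,\tau)\le\sqrt{\frac{\pi}{8n\tau(1-\tau)}}\le\beta(z):=\{z(1-\tau)\}^{-1/2}.$$
Set $\beta(0)=1$, so that $\sum_{z=0}^a\beta(z)\le3\sqrt{a/(1-\tau)}$.

Every $x\in\Omega_a$ has a coordinate that is at least $a/k$, and the other $d$ coordinates determine $x$. Consequently,
$$\|W_{a,b}\|_F^2\le\sqrt{8a(1-\tau)}\cdot k\sqrt{\frac{k}{a(1-\tau)}}\,\Big(\frac{9a}{1-\tau}\Big)^{d/2}.$$
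Finally, $\sqrt8\,k^{3/2}\le8^d$ and $a/(1-\tau)=ab/(b-a)$. □

***Proof of Theorem 2.1(a).*** Let $R=\lfloor j^{2/d}/(c_0m)\rfloor$. If $R=0$, the bound exceeds one. If $R>m$, then $j>(m+1)^d\ge|\Omega_m|$, so $\lambda_j=0$.

Otherwise put $n_i=m+i\lfloor m/R\rfloor$ for $0\le i\le R$, and $M=n_R\le2m$. We have $n_{i-1}n_i/(n_i-n_{i-1})\le8mR$, so Lemma B.1 gives
$$\|W_{n_{i-1},n_i}\|_F^2\le(4608\,mR)^{d/2}\le je^{-d},$$
because $4608e^2<c_0$. By the arithmetic–geometric mean inequality, the product of the $j$ largest squared singular values of each $W_{n_{i-1},n_i}$ is at most $e^{-dj}$. The product of these $R$ matrices is $W_{m,M}$, so (F2) gives $\mu_j(m,M)^j\le e^{-djR}$. Lemma A.1 now yields $\lambda_j\le2e^{-dR}$, which implies the claim. □

***Proof of Theorem 2.1(b).*** All constants below depend only on $k$.

**Step (i): a Poisson number of trials.** Let the cluster size $L$ be Poisson with mean $t=m/4$. Under component $\ell$, the counts are then independent Poisson variables with means $tp_{\ell i}$. Denote the mixture density by $\bar f$ and its FIM by $\bar{\mathcal I}=\mathrm E\,\mathcal I_L$. The Chernoff bound gives
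$$\mathrm E[L;\,L>m]=t\Pr(L\ge m)\le t(e^{3/4}/4)^m\le me^{-m/2}.$$
Using $\mathcal I_n\preceq\mathcal I_m$ for $n\le m$, and (A.2) for $n>m$, we obtain
$$\bar{\mathcal I}\preceq\mathcal I_m+e^{-m/2}\widetilde{\mathcal I}_m. \tag{B.1}$$

**Step (ii): a grid and test functions.** Let $r=\lceil\max(s^{1/d},\sqrt m)\rceil$. Take $r^d$ equally weighted components, indexed by $\ell\in\Gamma=\{0,\dots,r-1\}^d$, with
$$p_{\ell i}=\frac{1+\ell_i/r}{2k}\qquad(i\le d).$$
All $k$ probabilities are at least $1/(2k)$. In the rest of this proof, $\boldsymbol p$ and $\dot{\boldsymbol p}$ denote the first $d$ coordinates, and $\mathrm i=\sqrt{-1}$.

Put $\omega=4\pi k$. For $\xi\in\Xi=\{0,\dots,2r-1\}^d$, define
$$g_\xi(y)=\prod_{i\le d}(1+\mathrm i\omega\xi_i/t)^{y_i},\qquad e_\xi(\boldsymbol p)=e^{\mathrm i\omega\xi\cdot\boldsymbol p}.$$
On the grid, $e_\xi(\boldsymbol p_\ell)=e^{2\pi\mathrm i\xi\cdot\ell/r}$. The Poisson generating function gives
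$$\mathrm E_{\boldsymbol p}\,g_\xi=e_\xi(\boldsymbol p),\qquad
\mathrm E_{\boldsymbol p}\,g_\xi\overline{g_\zeta}=e_\xi(\boldsymbol p)\overline{e_\zeta(\boldsymbol p)}\exp\Big(\frac{\omega^2}{t}\sum_{i\le d}p_i\xi_i\zeta_i\Big).$$
For $g=\sum_{\xi\in\Xi}c_\xi g_\xi$, expand the last exponential over multi-indices $\nu$ and use $p_i\le1$. This gives
$$\mathrm E_{\boldsymbol p}|g|^2\le\sum_\nu\frac{(\omega^2/t)^{|\nu|}}{\nu!}\Big|\sum_{\xi\in\Xi} c_\xi\,\xi^\nu e_\xi(\boldsymbol p)\Big|^2 .$$
Now average over the grid. Each residue class modulo $r$ has $2^d$ elements in $\Xi$, so Parseval's identity yields
$$\mathrm E_{\bar f}|g|^2\le2^d\sum_{\xi\in\Xi}|c_\xi|^2e^{\omega^2|\xi|^2/t}\le2^de^{C_1r^2/m}\sum_{\xi\in\Xi}|c_\xi|^2. \tag{B.2}$$

**Step (iii): recovering a direction.** The derivative of $\mathrm E_{\bar f}\,g_\xi$ along $\boldsymbol v$ is $z_\xi=A(\xi)+\mathrm i\omega\,\xi\cdot B(\xi)$, where
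$$A(\xi)=\sum_\ell\dot\pi_\ell e_\xi(\boldsymbol p_\ell),\qquad B(\xi)=r^{-d}\sum_\ell\dot{\boldsymbol p}_\ell e_\xi(\boldsymbol p_\ell).$$
Take $c_\xi=\overline{z_\xi}$. The derivative of $\mathrm E_{\bar f}\,g$ is then $\sum|z_\xi|^2$, so the Cauchy–Schwarz inequality and (B.2) give
$$\boldsymbol v^T\bar{\mathcal I}\boldsymbol v\ge2^{-d}e^{-C_1r^2/m}\sum_{\xi\in\Xi}|z_\xi|^2 .$$
Both $A$ and $B$ have period $r$ in each coordinate. Writing $\boldsymbol\delta_i$ for the $i$th unit vector, we have for $\xi\in\Gamma$
$$\mathrm i\omega rB_i(\xi)=z_{\xi+r\boldsymbol\delta_i}-z_\xi,\qquad A(\xi)=z_\xi-\sum_{i\le d}\frac{\xi_i}{r}\,(z_{\xi+r\boldsymbol\delta_i}-z_\xi).$$
By (A.1), Parseval's identity and $m\le r^2$,
$$\boldsymbol v^T\widetilde{\mathcal I}_m\boldsymbol v\le\sum_{\xi\in\Gamma}\big\{|A(\xi)|^2+2k^2m|B(\xi)|^2\big\}\le C_2\sum_{\xi\in\Xi}|z_\xi|^2 .$$
Combine the last two bounds with (B.1), Lemma A.2 and $r^2\le4(s^{2/d}+m)$. We obtain
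$$\Lambda_k(s,m)\ge c_3e^{-C_3s^{2/d}/m}-e^{-m/2}.$$
If $\varepsilon$ is small enough, then $1\le s\le\varepsilon m^d$ forces both $C_3s^{2/d}/m\le m/4$ and $e^{-m/4}\le c_3/2$. The second term is then at most half of the first. □

For the rest of the appendix, $k=2$ and $\Omega_n=\{0,\dots,n\}$. Write $A_n=W_{n-1,n}$ for the matrix that discards one trial. Put
$$c_y=\sum_\ell\pi_\ell p_\ell^y(1-p_\ell)^{n-y},\qquad t_x=\frac{c_{x+1}}{c_x+c_{x+1}} .$$
Since $f_n(y)=\binom nyc_y$ and $f_{n-1}(x)=\binom{n-1}x(c_x+c_{x+1})$, we have
$$(A_n\chi)_x=\sqrt{(1-t_x)\frac{n-x}{n}}\;\chi_x+\sqrt{t_x\frac{x+1}{n}}\;\chi_{x+1},\qquad 0\le x\le n-1. \tag{B.3}$$
The Cauchy–Schwarz inequality gives $c_y^2\le c_{y-1}c_{y+1}$, so $t_x\in(0,1)$ is nondecreasing in $x$. This monotonicity is the only property of the mixture that the next lemma uses. It plays the role of the curvature inequality of Li and Yau (1986) for positive solutions of the heat equation.

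For an integer interval $U\subseteq\Omega_n$ with $w$ points, let $\Pi_U$ be the coordinate projection onto $U$, and define
$$g_y=\sqrt{(y+1)(n+1-y)},\qquad\kappa_n(U)=\frac{\min_{y\in U}g_y^2}{n(n+2)}\,\sin^2\frac{\pi}{w+1}.$$

**Lemma B.2.** *The operator norm satisfies $\|A_n\Pi_U\|^2\le1+1/n-\kappa_n(U)$.*

*Proof.* Let $\chi$ be supported on $U=\{y_0,\dots,y_0+w-1\}$. Set $t_{-1}=t_0$ and $t_n=t_{n-1}$. By (B.3),
$$\|A_n\chi\|^2=\sum_yD_y\chi_y^2+2\sum_x\sqrt{t_x(1-t_x)}\,\frac{\sqrt{(x+1)(n-x)}}{n}\,\chi_x\chi_{x+1},$$
where $D_y=(1-t_y)(1-y/n)+t_{y-1}\,y/n$.

Put $\gamma=\pi/(w+1)$ and $h_y=\sin\{\gamma(y-y_0+1)\}$. Then $h$ is positive on $U$, vanishes at the two adjacent points, and satisfies $h_{y-1}+h_{y+1}=2h_y\cos\gamma$. Whenever $x$ and $x+1$ both lie in $U$, use
$$2\chi_x\chi_{x+1}\le\frac{h_{x+1}}{h_x}\chi_x^2+\frac{h_x}{h_{x+1}}\chi_{x+1}^2 .$$

We bound the resulting coefficient of $\chi_y^2$ for a fixed $y\in U$. Let $\alpha=(y+1)/n$ and $\beta=(n+1-y)/n$. Let $t$ be whichever of $t_{y-1}$ and $t_y$ has the larger value of $t(1-t)$. Both $(y+1)(n-y)$ and $y(n+1-y)$ are at most $n^2\alpha\beta$, so the cross terms contribute at most $2\cos\gamma\sqrt{\alpha\beta\,t(1-t)}$. Since $t_{y-1}\le t\le t_y$,
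$$D_y\le(1-t)(1-y/n)+ty/n=1+1/n-t\beta-(1-t)\alpha .$$
The coefficient of $\chi_y^2$ is therefore at most $1+1/n-Q$, where
$$Q=t\beta+(1-t)\alpha-2\cos\gamma\sqrt{\alpha\beta\,t(1-t)} .$$
This is a positive definite quadratic form evaluated at the unit vector $(\sqrt t,\sqrt{1-t})$. Its determinant is $\alpha\beta\sin^2\gamma$ and its trace is $(n+2)/n$. The smaller eigenvalue is at least the determinant divided by the trace. Hence $Q\ge g_y^2\sin^2\gamma/\{n(n+2)\}\ge\kappa_n(U)$. □

**Lemma B.3.** *For $n\ge2$ and disjoint nonempty intervals $U_1,\dots,U_j\subseteq\Omega_n$,*
$$\frac1j\sum_{i=1}^j\kappa_n(U_i)\ge K_n:=\frac{j^2}{n(n+2)}-\frac{2j\log n}{n^2}-\frac{8j^{5/2}}{n^{5/2}} .$$

*Proof.* Let $w_i=|U_i|$, and let $\underline g_i$ and $\overline g_i$ be the minimum and maximum of $g$ on $U_i$. We need three estimates.

First, $g$ is unimodal, so the total variation of $\log g$ is at most $\log[(n+2)^2/\{4(n+1)\}]\le\log n$. Therefore $\prod_i\underline g_i/\overline g_i\ge1/n$.

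Second, by convexity of the integrand,
$$\sum_i\frac{w_i}{\overline g_i}\le\sum_{y=0}^n\frac1{g_y}\le\int_0^{n+2}\frac{dz}{\sqrt{z(n+2-z)}}=\pi .$$

Third, $g_y^2\ge(n/2)\min(y+1,n+1-y)$, and this minimum takes each positive integer value at most twice. The $\overline g_i$ are attained at distinct points, so
$$\sum_i\frac1{\overline g_i}\le\sqrt{2/n}\,\sum_{i=1}^j\sqrt{2/i}\le4\sqrt{j/n}.$$

Also $\sin\{\pi/(w+1)\}\ge\pi/(w+3)$, because $1/\sin x-1/x\le1-2/\pi<2/\pi$ on $(0,\pi/2]$. Two applications of the arithmetic–geometric mean inequality now give
$$\frac1j\sum_i\kappa_n(U_i)\ge\frac{\pi^2n^{-2/j}}{n(n+2)}\Big(\frac1j\sum_i\frac{w_i+3}{\overline g_i}\Big)^{-2}\ge\frac{j^2}{n(n+2)}\,\frac{n^{-2/j}}{(1+4\sqrt{j/n})^2}.$$
The last factor is at least $1-(2\log n)/j-8\sqrt{j/n}$. □

Given a nonzero vector, delete its zero entries and split the rest into maximal runs of one sign. Its *$i$th block* is the smallest integer interval containing the indices of the $i$th run. The blocks are disjoint, and their number is one more than the number of sign changes. The next lemma is a local form of the classical variation diminishing property.

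**Lemma B.4.** *Let $B$ be $A_n$ or $A_n^T$, and suppose $Bu\ne0$. Then $Bu$ has no more blocks than $u$. If $u$ and $Bu$ have equally many blocks, $U_1,\dots,U_j$ and $V_1,\dots,V_j$ respectively, then*
$$\|\Pi_{V_i}Bu\|\le\|\Pi_{V_i}B\,\Pi_{U_i}\|\,\|\Pi_{U_i}u\|\qquad(1\le i\le j).$$

*Proof.* The matrix $B$ is nonnegative and bidiagonal. Thus $B(x,y)>0$, $B(x',y')>0$ and $x<x'$ together imply $y\le y'$.

In each block $V_i$ of $Bu$, choose any $x_i$ with $(Bu)_{x_i}\neq0$. Then choose any $y_i$ such that $B(x_i,y_i)>0$ and $u_{y_i}$ has the sign of $(Bu)_{x_i}$. At least one such $y_i$ exists. The $y_i$ are nondecreasing and the signs of $u_{y_i}$ alternate, so the $y_i$ lie in distinct blocks of $u$, in increasing order. This proves the first claim.

If the numbers of blocks agree, then $y_i\in U_i$, whatever choices were made. So for $x\in V_i$, every term of $(Bu)_x=\sum_yB(x,y)u_y$ that has the sign of the sum comes from $U_i$. Therefore $|(Bu)_x|\le\sum_{y\in U_i}B(x,y)|u_y|$, which gives the second claim. □

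***Proof of Theorem 2.3(a).*** The bound exceeds one if $j=\sqrt m$ or $j>m$. Assume $\sqrt m<j\le m$, which implies $m\ge2$. Put
$$M=j^2,\qquad W=W_{m,M}=A_{m+1}\cdots A_M,\qquad \mu=\mu_j(m,M).$$

The matrix $WW^T$ is a product of nonnegative bidiagonal matrices, so all its minors are nonnegative. Also, $W(x,y)>0$ exactly when $x\le y\le x+M-m$. Hence $W$ has full row rank, and adjacent rows have positive inner product. By (F3), there is a vector $u$ with exactly $j$ blocks such that $WW^Tu=\mu u$ and $\mu>0$.

Apply to $u$, in order, the matrices
$$A_{m+1}^T,\ \dots,\ A_M^T,\ A_M,\ \dots,\ A_{m+1}.$$
The final vector is $\mu u$, which has the same blocks as $u$. The number of blocks never increases, so every intermediate vector has exactly $j$ blocks.

For $m<n\le M$, let $U_{n,i}^{+}\subseteq\Omega_n$ be the $i$th block just after $A_n^T$ is applied. Let $U_{n,i}^{-}\subseteq\Omega_n$ be the $i$th block just before $A_n$ is applied. By Lemma B.4, these two steps multiply the squared norm on the $i$th block by at most $\|A_n\Pi_{U_{n,i}^{+}}\|^2$ and $\|A_n\Pi_{U_{n,i}^{-}}\|^2$, respectively. Over the whole sequence, that squared norm is multiplied by exactly $\mu^2$. Lemma B.2 and $1+x\le e^x$ therefore give, for each $i$,
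$$2\log\mu\le\sum_{n=m+1}^M\Big\{\frac2n-\kappa_n(U_{n,i}^+)-\kappa_n(U_{n,i}^-)\Big\}.$$
Average over $i$ and apply Lemma B.3 to each of the two families of blocks. We obtain
$$\log\mu\le\log(M/m)-\sum_{n=m+1}^MK_n. \tag{B.4}$$

It remains to sum the three terms of $K_n$. Since $M=j^2$ and $j\le m$,
$$\sum_{n=m+1}^M\frac{j^2}{n(n+2)}\ge\frac{j^2}{m+2}-\frac{j^2}{M+2}\ge\frac{j^2}m-3 .$$
Next, $1+\log m\le2m^{1/4}\le2j^{3/2}m^{-1/2}$, so comparison with integrals gives
$$\sum_{n>m}\frac{2j\log n}{n^2}\le\frac{2j(1+\log m)}{m}\le\frac{4j^{5/2}}{m^{3/2}},\qquad\sum_{n>m}\frac{8j^{5/2}}{n^{5/2}}\le\frac{16}{3}\,\frac{j^{5/2}}{m^{3/2}} .$$
Substituting in (B.4) and using Lemma A.1, we conclude that
$$\log\lambda_j\le2\log\frac{j^2}m-\frac{j^2}m+3+\frac{10j^{5/2}}{m^{3/2}} . \qquad\square$$

***Proof of Theorem 2.3(b).*** Use the parameter $\phi\in(0,\pi)$ defined by $p=\sin^2(\phi/2)$, for which the binomial information is $m$. Write $P_\phi$ for the binomial density. The components are at $\phi_\ell=(2\ell-1)\pi/(2s)$.

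**Step (i): comparison with the arcsine mixture.** Let
$$f^\circ(x)=\frac1\pi\int_0^\pi P_\phi(x)\,d\phi=4^{-m}\binom{2x}x\binom{2m-2x}{m-x}.$$
Fact (F1) gives $\binom{2x}x4^{-x}\ge1/(2\sqrt x)$ for $x\ge1$. With the upper bound in (F1), and a direct check at $x=0$ and $x=m$, this yields
$$\max_\phi P_\phi(x)\le2\sqrt m\,f^\circ(x),$$
a bound of the kind introduced by Krichevsky and Trofimov (1981).

The value $f_m(x)$ is the $s$-point midpoint rule for the integral $f^\circ(x)$. The error of this rule is at most $1/(2s)$ times the total variation of the integrand. The integrand is unimodal, so its variation is at most twice its maximum. Hence
$$f_m\le(1+2\sqrt m/s)f^\circ. \tag{B.5}$$

**Step (ii): diagonalization.** The formula for $f^\circ$ gives $\binom mx^2/f^\circ(x)=4^m\binom{2m}{2x}/\binom{2m}m$. By the binomial theorem,
$$\sum_x\frac{P_\phi(x)P_\psi(x)}{f^\circ(x)}=\frac{4^m}{2\binom{2m}m}\Big\{\cos^{2m}\frac{\phi-\psi}2+\cos^{2m}\frac{\phi+\psi}2\Big\}=1+2\sum_{i=1}^m\rho_i\cos i\phi\cos i\psi .$$
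This is the Beta$(\tfrac12,\tfrac12)$ case of the expansion in Diaconis et al. (2008). For a direction $\boldsymbol v$, put
$$a_i=\sum_\ell\dot\pi_\ell\cos i\phi_\ell,\qquad b_i=\frac1s\sum_\ell\dot\phi_\ell\sin i\phi_\ell,\qquad z_i=a_i-i\,b_i .$$
Thus $z_i$ is the derivative of $\sum_\ell\pi_\ell\cos i\phi_\ell$ along $\boldsymbol v$, and $z_0=0$. The expansion gives $\sum_x\dot f_m(x)^2/f^\circ(x)=2\sum_{i=1}^m\rho_iz_i^2$. By (B.5) and $m\ge2s-1$,
$$\boldsymbol v^T\mathcal I_m\boldsymbol v\ge\frac{2}{1+2\sqrt m/s}\sum_{i=1}^{2s-1}\rho_iz_i^2. \tag{B.6}$$

**Step (iii): the complete data form.** Orthogonality of the discrete cosine and sine bases at the points $\phi_\ell$ gives
$$\boldsymbol v^T\widetilde{\mathcal I}_m\boldsymbol v=s\sum_\ell\dot\pi_\ell^2+\frac ms\sum_\ell\dot\phi_\ell^2=2\sum_{i=1}^{s-1}(a_i^2+mb_i^2)+mb_s^2 .$$
Each $2s\phi_\ell$ is an odd multiple of $\pi$, so $a_{2s-i}=-a_i$ and $b_{2s-i}=b_i$. It follows that $b_s=-z_s/s$ and, for $1\le i<s$,
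$$a_i=\frac{(2s-i)z_i-i\,z_{2s-i}}{2s},\qquad b_i=-\frac{z_i+z_{2s-i}}{2s}.$$
By the Cauchy–Schwarz inequality, $a_i^2\le z_i^2+z_{2s-i}^2$ and $b_i^2\le(z_i^2+z_{2s-i}^2)/(2s^2)$. Therefore
$$\boldsymbol v^T\widetilde{\mathcal I}_m\boldsymbol v\le2\Big(1+\frac m{2s^2}\Big)\sum_{i=1}^{2s-1}z_i^2. \tag{B.7}$$

The directions with $z_{j+1}=\dots=z_{2s-1}=0$ form a subspace of dimension at least $j$. The $\rho_i$ are decreasing, so on this subspace (B.6) and (B.7) give
$$\boldsymbol v^T\mathcal I_m\boldsymbol v\ge\frac{\rho_j}{(1+2\sqrt m/s)\,(1+m/(2s^2))}\;\boldsymbol v^T\widetilde{\mathcal I}_m\boldsymbol v .$$
The Courant–Fischer theorem completes the proof. □
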